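# Deterministic rank aggregation at the cost of sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kemeny aggregation of full rankings of $n$ candidates, where a query returns the fraction of voters who prefer one candidate to another. The randomized pivoting algorithm of Ailon, Charikar and Newman makes $O(n\log n)$ queries in expectation. The deterministic algorithms of van Zuylen and Williamson query every pair.

We give, for every fixed $\varepsilon>0$, a deterministic $(1+\varepsilon)$-approximation algorithm that uses $O(n\log n)$ queries and $O(n\log n)$ further time, regardless of the number of voters. This is the optimal dependence on $n$. We also find, deterministically, $\varepsilon^{-O(1)}n\log n$ weighted pairs that give the cost of every ranking within a factor $1\pm\varepsilon$. Both results need the weights to come from voters. For weights that are only known to satisfy both the triangle inequality and the probability constraints, we give a deterministic constant-factor algorithm with $O(n\log n)$ queries. For such weights, any fixed factor below 3 requires $\Omega(n^2)$ deterministic queries.

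*Key words:* rank aggregation; feedback arc set; derandomization; approximation scheme; query complexity; expanders

## 1. Introduction.

This paper is about ranking a set of candidates from information on pairs, when obtaining that information is expensive.

Suppose that many voters have ranked $n$ candidates, and that each head-to-head tally takes a pass over the ballots. If the voters agree, a sorting algorithm recovers their ranking from $O(n\log n)$ tallies. If they disagree, the majorities may form cycles, and we want the ranking with the fewest pairwise disagreements with the voters. Quicksort with random pivots still gives a good answer. A deterministic algorithm appears to be in a much weaker position, since an adversary knows its pivots and knows which pairs it will never examine. We show that it can nevertheless come arbitrarily close to the optimum, with only a constant factor more work than sorting.

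Let $V$ be a set of $n\ge2$ vertices, with nonnegative weights $w(u,v)$ and $w(u,u)=0$. A *ranking* is a bijection $\pi:V\to\{1,\dots,n\}$. The *weighted feedback arc set problem* asks for a ranking that minimizes
$$\operatorname{cost}(\pi)=\sum_{\pi(u)<\pi(v)}w(v,u).$$
We write $OPT$ for the minimum. The *probability constraints* are $w(u,v)+w(v,u)=1$ for $u\ne v$, and the *triangle inequality* is $w(u,v)\le w(u,x)+w(x,v)$.

In *full rank aggregation*, or Kemeny aggregation, there is a probability distribution on rankings $\tau$, called *voters*, and
$$w(u,v)=\Pr_\tau[\tau(u)<\tau(v)].$$
We call such weights an *election*. An election satisfies both conditions above, and its restriction to a subset of $V$ is again an election.

The Kendall distance $K(\pi,\sigma)$ is the number of pairs that $\pi$ and $\sigma$ order differently. In an election, $\operatorname{cost}(\pi)=\mathbb E_\tau K(\pi,\tau)$. Under the probability constraints, considering one pair at a time gives
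$$|\operatorname{cost}(\pi)-\operatorname{cost}(\sigma)|\le K(\pi,\sigma)\le\operatorname{cost}(\pi)+\operatorname{cost}(\sigma).\tag{1}$$
A vertex $v$ lies in at least $|\pi(v)-\sigma(v)|$ differently ordered pairs, so
$$\sum_v|\pi(v)-\sigma(v)|\le2K(\pi,\sigma).\tag{2}$$

Our algorithms do not see the voters. A *query* returns the weights of one pair. Queries and arithmetic operations take unit time. The notation $O_\varepsilon(\cdot)$ hides a factor that depends only on $\varepsilon$.

### 1.1 Related work.

Kemeny aggregation is NP-hard [8], even for three voters [23]. Ailon, Charikar and Newman [4] show that Quicksort on the majority tournament has expected ratio 2 under the triangle inequality. It makes $O(n\log n)$ comparisons in expectation [5].

Van Zuylen and Williamson [25] derandomize pivoting. They obtain ratio 2 under the triangle inequality and $8/5$ for rank aggregation in $O(n^3)$ time, and $4/3$ for full rank aggregation by linear programming. Sorting by weighted wins has ratio 5 under the probability constraints [11]. Kenyon-Mathieu and Schudy [21] give a polynomial-time approximation scheme for the same class. The algorithms in [11, 21, 25] use the weights of all pairs.

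Ailon [2], and Ailon, Begleiter and Ezra [3], show that $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ randomly chosen queries suffice for ratio $1+\varepsilon$ in tournaments. We know of no earlier deterministic algorithm that achieves a constant ratio for Kemeny aggregation with $o(n^2)$ queries.

Several of our tools have precedents. Expanders were introduced into sorting by Ajtai, Komlós and Szemerédi [7]. They serve as deterministic samples of matrix entries in [16] and [9]. Sorting with imprecise comparisons or corrupted elements is studied, with other objectives, in [6] and [19]. Shrinking windows are used against random errors in [15]. Bounding the positional uncertainty of a vertex by its share of the cost appears in [20]. We credit further ideas where they are used.

### 1.2 Our results.

Our main result, Theorem 5.2, is a deterministic $(1+\varepsilon)$-approximation algorithm for full rank aggregation that runs in time $O_\varepsilon(n\log n)$. For fixed $\varepsilon$ it reads a vanishing fraction of the weights. If the input is an explicit list of $\ell$ rankings, the time is $O_\varepsilon(\ell n\log n)$.

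Section 2 describes the samples that replace random choices. In Section 3, we replace the pivot by a committee of vertices. This gives a deterministic constant-factor algorithm with $O(n\log n)$ majority comparisons, for weights that satisfy both the triangle inequality and the probability constraints.

In Section 4, we show that the weights of an election can be approximated on average using a bounded number of pivots, which we find in time linear in the number of vertices. Section 5 combines these two results into the approximation scheme.

In Section 6, we construct for any election a set of $\varepsilon^{-O(1)}n\log n$ weighted pairs that preserves the cost of all rankings within $1\pm\varepsilon$. This bounds the number of queries, though not the running time, under arbitrary constraints on the output.

In Section 7, we show that $\Omega(n\log n)$ queries are necessary. We also show that the main theorem fails if we assume only the triangle inequality and the probability constraints.

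We have not optimized constants. The ratio in Section 3 is very large, and the dependence on $\varepsilon$ in Section 5 involves several exponentials. The names of parameters are local to each section.

## 2. Deterministic samples.

We use the following standard fact about expanders [14, 18].

**Lemma 2.1.** *For every $b\ge1$ and $\omega\in(0,1/2]$, one can construct in time $O(bD)$ a $D$-regular multigraph on $b$ vertices, with $D=\omega^{-O(1)}$, whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\omega,\omega]$.*

To obtain every size $b$, take the Gabber–Galil graph on $\lceil\sqrt b\rceil^2\le2b$ vertices and merge disjoint pairs until $b$ vertices remain. This keeps the edge expansion bounded below. Add loops to make the graph regular and lazy, apply Cheeger's inequality, and take a power.

We also need an observation about prefixes. Given a linear order of a set $B$ and an integer $r\ge1$, *mark* the prefixes of sizes $\lfloor i|B|/r\rfloor$ and $\lceil i|B|/r\rceil$ for $0\le i\le r$. At most $2r+2$ prefixes are marked. Every prefix lies between two marked prefixes that differ in at most $|B|/r$ elements.

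**Lemma 2.2.** *Let $1\le|B|\le|A|$ and $\lambda\in(0,1/2]$. In time $O(D|A|)$ one can assign to every $a\in A$ a multiset of $D=\lambda^{-O(1)}$ elements of $B$, called its sample, with the following properties. Let $\mu$ be uniform on $B$, and let $\mu_a$ be uniform on the sample of $a$.*

*(i) For every $Z\subseteq B$,*
$$\operatorname{avg}_{a\in A}\,(\mu_a(Z)-\mu(Z))^2\le\lambda\,\mu(Z).$$

*(ii) For any two linear orders of $B$, with $U$ and $U'$ ranging over their respective prefixes,*
$$\operatorname{avg}_{a\in A}\ \max_{U,U'}|\mu_a(U\cap U')-\mu(U\cap U')|\le\lambda .$$

**Proof.** Let $r=\lceil4/\lambda\rceil$ and $\omega=\lambda/(12r)$, and build the graph of Lemma 2.1 on $B$. Map $A$ to $B$ with fibers of size at most $2|A|/|B|$. The sample of $a$ consists of the neighbors of its image. By the eigenvalue bound, the average in (i) is at most $2\omega^2\mu(Z)$, which proves (i).

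The maximum in (ii) exceeds the maximum over marked prefixes by at most $2/r$. There are at most $(2r+2)^2$ pairs of marked prefixes. By the bound just proved and Cauchy–Schwarz, the average in (ii) is at most $2/r+(2r+2)\sqrt2\,\omega\le\lambda$. □

## 3. A constant-factor ranking algorithm.

We first solve a sorting problem with unreliable comparisons. We may query the arcs of a tournament on $V$. There are an unknown ranking $\sigma$ and unknown radii $r_v\ge0$ such that
$$\sigma(u)<\sigma(v)\ \text{ and }\ v\text{ beats }u\quad\Longrightarrow\quad\sigma(v)-\sigma(u)\le r_u+r_v.\tag{3}$$
We want a ranking within Kendall distance $O(\sum_vr_v)$ of $\sigma$.

For $X\subseteq V$, let $\sigma_X(v)\in\{1,\dots,|X|\}$ be the rank of $v$ within $X$ under $\sigma$. Condition (3) also holds for $\sigma_X$.

### 3.1 Pivoting on committees.

A single pivot may have a large radius and mislead every other vertex. We use committees $A_1,\dots,A_{q-1}$ instead, and each vertex consults only a sample of each committee. A recursive call removes most of the vertices that do not belong on a committee.

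Fix $\eta=2^{-12}$, $q=5/\eta$ and $\lambda=q^{-6}$. All samples come from Lemma 2.2, and ties are broken arbitrarily.

> **Near-Sort**$(X)$
>
> Let $t=|X|$, $h=t/q$ and $m=\lfloor h/4\rfloor$.
> 1. If $t<100q$, compare all pairs and return $X$ sorted by increasing number of losses.
> 2. Give each $v\in X$ a sample of $X$. Let $e(v)$ be $t$ times the fraction of this sample that beats $v$.
> 3. For $i=1,\dots,q-1$, let $P_i$ consist of the $m$ vertices with $e(v)$ closest to $ih$. Let $A_i$ consist of the vertices in positions $(m/4,3m/4]$ of Near-Sort$(P_i)$.
> 4. Give each $v\in X$ a sample of each $A_i$. Let $c(v)$ be the number of $i$ for which more than half of this sample beats $v$.
> 5. Return $X$ sorted by increasing $c$.

Using linear-time selection [10], the work outside the recursive calls is $O(t)$. The recursive calls have total size at most $t/4$, so Near-Sort takes $O(t)$ time.

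Call $v$ *misplaced* if its output position differs from $\sigma_X(v)$ by more than $\eta|X|$. Define
$$\Phi(X)=\sum_{v\in X}\min\{1,(r_v/|X|)^2\},\qquad C_1=4(100q)^3 .$$

**Lemma 3.1.** *Under (3), Near-Sort$(X)$ misplaces at most $C_1\Phi(X)$ vertices.*

**Proof.** We use induction on $t$. Suppose first that $t<100q$. If all arcs agree with $\sigma$, the output is exact. Otherwise some radius is at least $1/2$, so $\Phi(X)\ge1/(4t^2)$ and $C_1\Phi(X)\ge t$.

Now let $t\ge100q$. Then $h\ge100$, $m\ge h/5$ and $|A_i|\ge h/15$. Put $W=\{v\in X:r_v\ge h/32\}$, so that
$$|W|\le(32q)^2\Phi(X).$$
If $|W|>h/400$, then again $C_1\Phi(X)\ge t$. We may therefore assume $|W|\le h/400$. Two vertices outside $W$ are compared correctly whenever their ranks differ by at least $h/16$.

*The estimates.* Apply Markov's inequality to both parts of Lemma 2.2. For all but $h/400$ vertices $v$, the sample in step 2 estimates the density of $W$, and of every prefix of $\sigma_X$, within $1/(100q)$. If such a vertex $v$ is outside $W$, then
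$$|e(v)-\sigma_X(v)|\le h/16+1+|W|+h/50\le h/8 .$$
Thus all but $h/200$ vertices have estimates accurate to $h/8$.

At least $h/2-1$ vertices have rank within $h/4$ of $ih$, and at least $m$ of them have accurate estimates. Hence every $v\in P_i$ satisfies $|e(v)-ih|\le3h/8$. It follows that all but $h/200$ vertices of $P_i$ lie in
$$J_i=\{v\in X:|\sigma_X(v)-ih|\le h/2\}.$$

*The committees.* Suppose $a\in A_i$ is not misplaced by Near-Sort$(P_i)$. Then $P_i$ has at least $m/8>h/200$ vertices on each side of $a$ in $\sigma$, counting $a$ itself. Both sides meet the interval $J_i$, so $a\in J_i$.

Let $Z_i=(A_i\setminus J_i)\cup(A_i\cap W)$. We have two bounds on its size:
$$|Z_i|\le\frac{3h}{400}\le\frac{|A_i|}4,\qquad |Z_i|\le|W|+C_1\Phi(P_i)\le|W|+25q^2C_1\Phi(X).\tag{4}$$
The second uses the induction hypothesis and $t/m\le5q$.

Call $v$ *fooled* if $v\in W$, or if for some $i$ at least half of its sample of $A_i$ lies in $Z_i$. By Lemma 2.2(i), the number of fooled vertices is at most
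$$|W|+\sum_i16\lambda t\,\frac{|Z_i|}{|A_i|}\le|W|+240q\lambda\sum_i|Z_i|.$$
By the first bound in (4), this is at most $h$. By the second, it is at most $2|W|+C_1\Phi(X)/2\le C_1\Phi(X)$.

*The output.* It remains to show that a vertex $v$ that is not fooled is not misplaced. Committee $i$ is counted in $c(v)$ if $\sigma_X(v)\ge(i+1)h$. It is not counted if $\sigma_X(v)\le(i-1)h$. Therefore $|h\,c(v)-\sigma_X(v)|\le2h$.

Any vertex that the output orders wrongly relative to $v$ is thus fooled, or is within $4h$ of $v$ in $\sigma_X$. There are at most $5h$ such vertices on each side of $v$. The position of $v$ is therefore within $5h=\eta t$ of its rank. □

### 3.2 From near-sorting to sorting.

Let $s_0$ be the least power of 64 that is at least $n$. We append dummy vertices until there are $8s_0$ vertices. The dummies come last in $\sigma$, in the order in which they were appended. They have radius 0, and all their arcs agree with $\sigma$.

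> **Robust-Sort**$(V)$
>
> Start with any order of $V$, followed by the dummies.
>
> For $s=s_0,\ s_0/64,\ \dots,\ 1$:
> 1. Cut the current order into blocks of length $8s$, and apply Near-Sort to each block.
> 2. Do the same with the cuts shifted by $4s$. The two end blocks now have length $4s$.
>
> Delete the dummies and return the order.

**Theorem 3.1.** *Robust-Sort runs in time $O(n\log n)$. Under (3), its output $\pi$ satisfies $K(\pi,\sigma)\le216\,C_1\sum_vr_v$.*

**Proof.** There are $O(\log n)$ stages, each taking $O(n)$ time. For the analysis, we maintain a growing set of *lost* vertices and call the other vertices *good*. A pair is *inverted* if its current order disagrees with $\sigma$. The invariant is that, at the start of stage $s$, each good vertex is inverted with at most $s$ good vertices. It holds initially with no lost vertices.

Let $L$ be the lost set at the start of stage $s$. Call a block of the first pass *crowded* if it contains more than $s$ vertices of $L$. We declare lost all vertices of the crowded blocks and of their neighboring blocks. We also declare lost the $M_s$ vertices that are misplaced in either pass. The new lost set $L_s$ satisfies
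$$|L_s|\le25|L|+M_s.\tag{5}$$

Consider $x,y\notin L_s$ with $\sigma(x)<\sigma(y)$. Suppose that the first-pass block $Y$ of $y$ precedes the first-pass block $X$ of $x$. We claim that $x$ and $y$ share a second-pass block.

Every vertex in a block between $Y$ and $X$ is inverted with $x$ or with $y$. Such a block would have at most $2s$ vertices outside $L$, and would be crowded. Since $y\notin L_s$, the blocks $Y$ and $X$ are adjacent.

Every $u\in Y$ with $\sigma(u)\ge\sigma(y)$ is inverted with $x$. At most $s$ of these vertices are outside $L$, and at most $s$ are in $L$. Hence $\sigma_Y(y)>6s$, and the first pass puts $y$ in the second half of $Y$. By symmetry it puts $x$ in the first half of $X$. This proves the claim.

Consequently, if two vertices outside $L_s$ are inverted after the stage, then some call to Near-Sort in this stage contained both and returned them inverted. Neither was misplaced, so their ranks within that block differ by at most $16\eta s$. Each vertex is in two calls, so it has at most $64\eta s=s/64$ such partners. This proves the invariant. After the last stage, no two good vertices are inverted.

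Charge each inverted pair of the final order to the member that was lost first, breaking ties arbitrarily. A vertex lost in stage $s$ began that stage inverted with at most $s$ good vertices. From then on it shares a block with at most $16(s+s/64+\cdots)\le17s$ vertices. It is therefore charged at most $18s$ times. By (5) and $25/64<1/2$,
$$K(\pi,\sigma)\le18\sum_ss|L_s|\le36\sum_ssM_s .$$
Lemma 3.1 gives $M_s\le2C_1\sum_v\min\{1,(r_v/s)^2\}$. Summing two geometric series gives $\sum_ss\min\{1,(r/s)^2\}\le3r$ for every $r\ge0$. The theorem follows. □

### 3.3 Feedback arc set with triangle inequality and probability constraints.

In the *majority tournament*, $u$ beats $v$ only if $w(u,v)\ge w(v,u)$. Ties are broken in any fixed way.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, if the weights satisfy both the triangle inequality and the probability constraints, Robust-Sort on the majority tournament returns a ranking of cost at most $C_0\cdot OPT$.*

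**Proof.** Let $\sigma$ be optimal, and let $b_v$ be the cost under $\sigma$ of the pairs containing $v$. Suppose $\sigma(u)<\sigma(v)$ and $v$ beats $u$. Then $w(v,u)\ge1/2$. Every $x$ between $u$ and $v$ therefore has $w(v,x)+w(x,u)\ge1/2$, and these two terms occur in $b_v$ and $b_u$ respectively. Counting also the pair $\{u,v\}$, we get
$$b_u+b_v\ge\tfrac12(\sigma(v)-\sigma(u)).$$
So (3) holds with $r_v=2b_v$, and $\sum_vr_v=4\,OPT$. Theorem 3.1 and (1) give $C_0=1+864\,C_1$. □

## 4. Representing an election by few pivots.

In this section $w$ is an election. For a probability distribution $\mu$ on $V$, define the distance between two rows of $w$ by
$$\delta_\mu(u,u')=\Big(\sum_v\mu(v)\big(w(u,v)-w(u',v)\big)^2\Big)^{1/2}.$$
Reversing all voters transposes $w$, so everything we prove for rows also holds for columns.

For $\rho\in(0,1)$, let
$$Q(\rho)=2(9\rho^{-2}+1)^{\lceil9\rho^{-2}\rceil}=2^{O(\rho^{-3})}.$$
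The next lemma is an instance of Maurey's sampling argument [24].

**Lemma 4.1.** *For every $\mu$, a set $Y$ of vertices with pairwise $\delta_\mu$-distances greater than $\rho$ has size at most $Q(\rho)$.*

**Proof.** Draw $s=\lceil9\rho^{-2}\rceil$ independent voters $\tau_1,\dots,\tau_s$, and let $\hat w$ be their election. For each row, the expected squared $L^2(\mu)$ distance between $w$ and $\hat w$ is at most $1/(4s)$. By Markov's inequality, we can fix the voters so that this distance is at most $\rho/3$ for at least half of $Y$.

Give each of these vertices $u$ the signature
$$\Big(\big\lfloor9\rho^{-2}\,\mu\{v:\tau_i(u)<\tau_i(v)\}\big\rfloor\Big)_{i\le s}.$$
The suffixes of $\tau_i$ are nested. Hence two vertices with the same signature have $\hat w$-rows within distance $\rho/3$, and $w$-rows within distance $\rho$. The signatures are therefore distinct, which gives the bound. □

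By *greedy clustering at radius $\rho$* we mean the following procedure. Scan the rows. Assign each row to an existing pivot within distance $\rho$ if there is one, and otherwise make it a pivot. By Lemma 4.1, at most $Q(\rho)$ pivots are created.

Clustering rows is a known way to obtain regular partitions [22]. Our difficulty is that computing one distance requires reading two whole rows. We therefore shrink the matrix first.

**Lemma 4.2.** *Let $R,C\subseteq V$ with $1\le|C|\le|R|$, and let $|R|$ and $z$ be powers of two. Let $m$ be the least power of two that is at least $zQ(\rho)/\rho$, and suppose $m\le|R|$. In time $|R|\,z\,2^{O(\rho^{-3})}$ one can find $p:R\to R$, with all nonempty fibers of size $z$, such that*
$$\operatorname{avg}_{u\in R,\,v\in C}|w(u,v)-w(p(u),v)|\le4\rho .$$

**Proof.** Give each $u\in R$ a sample of $C$, using Lemma 2.2 with $\lambda=\rho^2/4$. Split $R$ into groups $\Gamma$ of size $m$. Let $\mu$ be uniform on $C$, and put
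$$\mu_\Gamma=\operatorname{avg}_{u\in\Gamma}\mu_u,\qquad E_\Gamma=\max_{u,u'}\big|\delta_{\mu_\Gamma}(u,u')^2-\delta_\mu(u,u')^2\big|.$$

A squared distance under a distribution $\nu$ on $C$ is a signed sum of four terms of the form
$$\sum_v\nu(v)w(a,v)w(a',v)=\mathbb E_{\tau,\tau'}\ \nu\{v:\tau(a)<\tau(v),\ \tau'(a')<\tau'(v)\},$$
where $\tau$ and $\tau'$ are independent voters. The set on the right is an intersection of prefixes of the two reversed voters. Lemma 2.2(ii) bounds the error for all $a$ and $a'$ at once. It gives $\operatorname{avg}_\Gamma E_\Gamma\le4\lambda=\rho^2$.

Cluster each group $\Gamma$ greedily at radius $\rho$ under $\delta_{\mu_\Gamma}$. Split each cluster into sets of size $z$, as far as possible. Fewer than $zQ(\rho)\le\rho m$ rows of the group remain. Split these arbitrarily into sets of size $z$. Let $p$ map every set to one of its members.

The remaining rows contribute at most $\rho$ to the average error. Every other row $u\in\Gamma$ has $\delta_{\mu_\Gamma}(u,p(u))\le2\rho$. Its average absolute error is therefore at most $\delta_\mu(u,p(u))\le2\rho+\sqrt{E_\Gamma}$. Averaging over the groups gives a total of at most $4\rho$.

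Each row is compared with at most $Q(\rho)$ pivots, and a comparison takes time $m\lambda^{-O(1)}$. This gives the time bound. □

**Theorem 4.1.** *Let $w$ be an election, let $X\subseteq V$ have size $T$, a power of two, and let $\rho\in(0,1)$. In deterministic time $O_\rho(T)$ one can find maps $p,p':X\to X$, each taking at most $Q(\rho/6)$ values, such that*
$$\sum_{u,v\in X}|w(u,v)-w(p(u),p'(v))|\le\rho T^2 .$$

**Proof.** Start with row set $X$ and column set $X$. In round $j=1,2,\dots$ we use
$$\rho_j=\rho/(20j^2),\qquad z_j=2^{j^6},$$
and the corresponding value $m_j$ from Lemma 4.2. At the start of round $j$, both sets have size $t_j=T/(z_1\cdots z_{j-1})$.

If $t_j\ge m_j$, apply Lemma 4.2 to the rows and keep only the image of the map. Then apply it to the columns, relative to the new row set, and again keep only the image.

Each map has fibers of equal size, so it carries the uniform distribution to the uniform distribution on its image. The average errors of successive maps therefore add. Their total is at most $\sum_j8\rho_j\le2\rho/3$.

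In the first round with $t_j<m_j$, read the whole remaining matrix. Cluster its rows greedily at radius $\rho/6$, under the uniform distribution on its columns, and replace each row by its pivot. Then do the same for the columns, weighting each pivot row by the size of its cluster. This adds error at most $\rho/3$. Let $p$ and $p'$ be the compositions of the row maps and of the column maps.

Every round, including the last, takes time at most
$$t_jz_j\,2^{O(\rho_j^{-3})}=T\cdot2^{\,O(\rho^{-3}j^6)-\sum_{i<j}i^6}.$$
Since $\sum_{i<j}i^6$ grows like $j^7/7$, these bounds sum to $O_\rho(T)$. Composing the maps, starting from the last round, takes time $O(\sum_jt_j)=O(T)$. □

## 5. An approximation scheme for rank aggregation.

We now show how to improve a given ranking $\pi_0$ of an election. As in [21], we treat a few moves as independent single-vertex moves, and we handle many moves by an additive approximation. We separate moves of different lengths by shifting [17]. All the subproblems are defined relative to $\pi_0$, so they can be solved independently.

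Identify each vertex with its position in $\pi_0$, and write $c_0=\operatorname{cost}(\pi_0)$. Regard every integer outside $\{1,\dots,n\}$ as a dummy vertex that all voters leave in its place. Deleting the dummies from an order does not increase its cost. Let $b_v$ be the cost under $\pi_0$ of the pairs containing $v$. Then $b_v=0$ for dummies, and $\sum_vb_v=2c_0$.

A *plan* assigns a real position $x_v$ to every integer $v$, such that the set of *movers* $S(x)=\{v:x_v\ne v\}$ is finite. A plan orders the vertices by $x_v$, with ties broken by $v$. This order has cost $c_0+\Delta(x)$, where
$$\Delta(x)=\sum_{u<v,\ x_u>x_v}\big(2w(u,v)-1\big).\tag{6}$$
Each term lies in $[-1,1]$. To *overlay* a plan $z$ on a plan $y$ is to use $z_v$ for $v\in S(z)$, and $y_v$ for all other $v$.

**Lemma 5.1.** *Suppose $y$ moves no vertex by more than $g\ge1$, and $x$ is the overlay of $z$ on $y$. Then*
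$$|\Delta(x)-\Delta(y)-\Delta(z)|\le7g|S(z)|.$$

**Proof.** Pairs disjoint from $S(z)$ contribute nothing to the difference. Fix $u\in S(z)$. At most $4g$ pairs containing $u$ occur in $\Delta(y)$. The plans $x$ and $z$ order $\{u,v\}$ in the same way unless $v\notin S(z)$ and $|v-z_u|\le g$. There are at most $3g$ such $v$. □

### 5.1 A single block.

Let $k\ge2$ be a power of two, and set
$$q=k^{2k},\qquad\rho=\frac1{2kq^5}.$$
Consider a *block* $X$ of $T=qg$ consecutive integers, where $g$ is a power of two. Divide it into consecutive *cells* $I_1,\dots,I_q$ of length $g$. The *front* of a cell is its least element minus $1/2$. A *grid plan* for $X$ moves only vertices of $X$, and moves them only to fronts of cells of $X$.

Call $v$ *unstable* if $b_v>g/q$. Let $U$ be the set of unstable vertices of $X$, and put
$$\xi_X=\frac{g|U|}{kq}.$$
The algorithm does not know $U$.

**Lemma 5.2.** *In deterministic time $O_k(T)$ one can find a grid plan $x$ for $X$ and a number $\operatorname{val}(X)$ such that*

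*(i) $\Delta(x)+7g|S(x)|\le\operatorname{val}(X)+\xi_X$;*

*(ii) $\operatorname{val}(X)\le\Delta(y)+29g|S(y)|+\xi_X$ for every grid plan $y$ for $X$.*

**Proof.** Call a grid plan *sparse* if it has at most $g/(2kq^3)$ movers. We construct two candidates, each with a value that satisfies (i). The first satisfies (ii) for sparse $y$, and the second for all other $y$. The candidate of smaller value then proves the lemma.

*The first candidate.* Give each $v\in X$ a sample of each cell, using Lemma 2.2 with $\lambda=\rho$. Call $v$ *informed* if at most a $2/q$ fraction of each of its samples is unstable.

Fix $v$. Let $m_j$ be the average of $w(v,u)$ over $u\in I_j$, and let $\hat m_j$ be the average over the sample. Put $m_0=0$ and $m_{q+1}=1$. For $u'\in I_{j-1}$, $u\in I_j$ and $u''\in I_{j+1}$, the triangle inequality gives
$$w(v,u')-w(u,u')\le w(v,u)\le w(v,u'')+w(u'',u).$$
The terms $w(u,u')$ and $w(u'',u)$ occur in $b_u$. If $u\notin U$, averaging over $u'$ and $u''$ gives
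$$m_{j-1}-1/q\le w(v,u)\le m_{j+1}+1/q.$$
An informed vertex thus has $m_{j-1}-3/q\le\hat m_j\le m_{j+1}+3/q$ for all $j$. By telescoping, $\big|\sum_j(\hat m_j-m_j)\big|\le4$ over any run of consecutive cells.

Moving $v$ alone to a front changes the cost by $\pm\sum_u(2w(v,u)-1)$, where the sign is given by the direction. Here $u$ ranges over the vertices that $v$ passes, which form a run of whole cells and a part of its own cell. Estimate this change by replacing $w(v,u)$ with $\hat m_j$ for $u\in I_j$. The error is at most $10g$ if $v$ is informed, and at most $2T$ in any case.

For a sparse plan $y$, let $\hat\Delta(y)$ be the sum of these estimates over its movers. We claim that the uninformed movers contribute error at most $\xi_X$.

- If $|U|\le g/q$, then $U$ has density at most $1/q$ in every cell. By Lemma 2.2(i), at most $\sum_jTq^2\rho|U\cap I_j|/g=q^3\rho|U|$ vertices are uninformed. Their error is at most $2Tq^3\rho|U|=\xi_X$.
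- If $|U|>g/q$, their error is at most $2T|S(y)|\le g^2/(kq^2)\le\xi_X$.

The sum of the exact single-move changes differs from $\Delta(y)$ only on pairs of movers. The difference is at most $3\binom{|S(y)|}2\le g|S(y)|$. Hence every sparse plan satisfies
$$|\hat\Delta(y)-\Delta(y)|\le11g|S(y)|+\xi_X.\tag{7}$$

The first candidate is the sparse plan that minimizes the value $\hat\Delta(y)+18g|S(y)|$. This value is a sum over the movers. We minimize it by finding the best destination of each vertex and selecting the most negative contributions. By (7), the candidate satisfies (i), and it satisfies (ii) for sparse $y$.

*The second candidate.* We enumerate over types of vertices, as in [13]. Compute $p$ and $p'$ from Theorem 4.1 with accuracy $\rho$. Subdivide the cells into intervals of length $\max\{1,\rho T\}$. The *type* of $v$ consists of its interval, $p(v)$ and $p'(v)$. The number $\Theta$ of types is $O_k(1)$.

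Define $\tilde\Delta(y)$ from (6) by replacing $w(u,v)$ with $w(p(u),p'(v))$ and omitting pairs inside one interval. For all grid plans,
$$|\tilde\Delta(y)-\Delta(y)|\le3\rho T^2.$$
Both $\tilde\Delta(y)$ and $|S(y)|$ depend only on how many vertices of each type move to each front.

Enumerate the feasible tables of these counts in which every entry is a multiple of $\lceil\rho T/(q\Theta)\rceil$. There are $O_k(1)$ such tables, and each can be evaluated in time $O_k(1)$. The second candidate realizes the table that minimizes the value $\tilde\Delta(y)+7g|S(y)|+3\rho T^2$. It satisfies (i).

Rounding down the table of an arbitrary grid plan $y$ cancels at most $\rho T$ moves, which changes $\tilde\Delta$ by at most $\rho T^2$. The value of the second candidate is therefore at most
$$\Delta(y)+7g|S(y)|+7\rho T^2.$$
If $y$ is not sparse, then $\rho T^2=g^2/(2kq^3)\le g|S(y)|$. This gives (ii). □

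### 5.2 Combining the blocks.

> **Improve**$(\pi_0,k)$
>
> For each $a,\theta\in\{0,\dots,k-1\}$:
> 1. Let $T_l=k^{2a}q^l$, and let $L\ge0$ be least with $T_L\ge n$.
> 2. For $l=0,\dots,L$, cut the integers into blocks of length $T_l$, with a cut just after $\lfloor\theta T_l/k\rfloor$. The *level-$l$ blocks* are those that meet $\{1,\dots,n\}$.
> 3. For each level-0 block $X$, find an optimal permutation $x$ of $X$ by enumeration, and set $\operatorname{val}(X)=\Delta(x)$.
> 4. For each block of level $l\ge1$, apply Lemma 5.2 with $g=T_{l-1}$.
> 5. Let $x^l$ be the plan that makes the moves chosen in all level-$l$ blocks. Overlay $x^1,\dots,x^L$ in turn on $x^0$. Let $\mathrm{VAL}(a,\theta)$ be the sum of the values of all blocks.
>
> Take the plan with least $\mathrm{VAL}(a,\theta)$, and return its order of $\{1,\dots,n\}$.

**Theorem 5.1.** *For every election and every ranking $\pi_0$, Improve runs in time $O_k(n\log n)$ and returns a ranking of cost at most $OPT+192\operatorname{cost}(\pi_0)/k$.*

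**Proof.** We have $T_0\le q$ and $T_L\le qn$. Each of the $O(\log n)$ levels therefore takes time $O_k(n)$. The final order is obtained by one sort.

Fix $a$ and $\theta$. A vertex $v$ contributes $T_{l-1}/(kq)$ to $\sum_X\xi_X$ at each level $l\ge1$ with $T_{l-1}/q<b_v$. These contributions form a geometric series, so
$$\sum_X\xi_X\le\frac2k\sum_vb_v=\frac{4c_0}k.\tag{8}$$
A plan that moves vertices within the blocks of one level inverts no pair from different blocks. Thus $\Delta$ is additive over the blocks of a level. By Lemma 5.1, Lemma 5.2(i) and (8), the overlaid plan $x$ satisfies
$$\Delta(x)\le\sum_l\Delta(x^l)+7\sum_{l\ge1}T_{l-1}|S(x^l)|\le\mathrm{VAL}(a,\theta)+\frac{4c_0}k.\tag{9}$$

It remains to find $a$ and $\theta$ for which $\mathrm{VAL}$ is small. Regard an optimal ranking $\sigma$ as a plan, so that $\Delta(\sigma)=OPT-c_0$. Let $d_v=|\sigma(v)-v|$ and $F=\sum_vd_v$. By (1) and (2), $F\le4c_0$.

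*Discarding moves.* Discard the move of $v$ if $d_v\in[T_l/k,\,kT_l)$ for some $l\ge0$. The intervals $[k^{2i-1},k^{2i+1})$ are disjoint, so this happens for at most one value of $a$.

Every other move has length in $[1,T_0/k)$, or in $[kT_{l-1},T_l/k)$ for some $1\le l\le L$. Assign it to level 0 or to level $l$ accordingly. Discard it also if $v$ and $\sigma(v)$ lie in different blocks of that level. The cuts for the $k$ values of $\theta$ are spaced $T_l/k$ apart, so this happens for at most one $\theta$.

By averaging, we can fix $a$ and $\theta$ so that the discarded moves have total length at most $2F/k$. Cancel these moves one at a time. Throughout this process, each integer position holds at most two vertices. Cancelling the move of $v$ therefore changes the order of at most $2(d_v+1)\le4d_v$ pairs. The resulting plan $\sigma'$ satisfies
$$\Delta(\sigma')\le\Delta(\sigma)+8F/k .$$

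*Separating the levels.* Let $\sigma^l$ make only the remaining moves of level $l$. Then $\sigma'$ is the overlay of these plans. A move of level $l\ge1$ has length at least $kT_{l-1}$, so
$$\sum_{l\ge1}T_{l-1}|S(\sigma^l)|\le F/k.\tag{10}$$
Lemma 5.1 gives $\sum_l\Delta(\sigma^l)\le\Delta(\sigma')+7F/k$.

*Rounding.* For $l\ge1$, send each mover of $\sigma^l$ to the front of the cell that contains its destination. A pair changes order only if it contains a mover and both its positions were in the same cell. Thus $\Delta(\sigma^l)$ changes by at most $2T_{l-1}|S(\sigma^l)|$, and we obtain a grid plan for each block.

Apply Lemma 5.2(ii) to these grid plans, and use exact optimality at level 0. With (8) and (10), we get
$$\mathrm{VAL}(a,\theta)\le\Delta(\sigma)+\frac{(8+7+2+29)F+4c_0}k\le OPT-c_0+\frac{188c_0}k.$$
Together with (9), this proves the theorem. □

**Theorem 5.2.** *For every $\varepsilon>0$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for full rank aggregation that uses $O_\varepsilon(n\log n)$ queries and time. On an explicit list of $\ell$ rankings, it runs in time $O_\varepsilon(\ell n\log n)$.*

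**Proof.** Compute $\pi_0$ by Theorem 3.2. Run Improve with $k\ge2$ the least power of two that is at least $192C_0/\varepsilon$. For explicit input, store the position of each vertex in each ranking. A query can then be answered in time $O(\ell)$. □

**Remark 5.1.** The theorem extends to voters with ties if the output pays a fixed penalty $p\in(0,1]$ for each pair that a voter ties, as in the distances of [12]. Replace each voter by two half-voters that break its ties in opposite ways. This is an election, with weights $(1+w(u,v)-w(v,u))/2$ for $u\ne v$, and its cost is the objective for $p=1/2$. The objectives for different $p$ differ by a constant independent of the ranking. Moreover $OPT_{1/2}\le OPT_p/\min\{1,2p\}$, so accuracy $\varepsilon\min\{1,2p\}$ suffices. This argument does not cover $p=0$, which is the partial rank aggregation problem of [1, 25].

## 6. Constrained problems.

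Van Zuylen and Williamson [25] also consider the requirement that the output extend a given partial order. We show that one small set of queries serves all constraints at once, with polynomial dependence on $1/\varepsilon$. As in the randomized construction of [3], pairs are selected with density inversely proportional to their distance in a reference ranking.

For a set $H$ of pairs with positive multipliers, define $K_H$ and $\operatorname{cost}_H$ by counting only the pairs of $H$, each with its multiplier. Let $\mathrm{id}$ be the identity ranking of $\{1,\dots,n\}$.

**Lemma 6.1.** *For $\varepsilon\in(0,1/2]$, one can construct in time $\varepsilon^{-O(1)}n\log n$ a set $H$ of $\varepsilon^{-O(1)}n\log n$ pairs from $\{1,\dots,n\}$, with multipliers, such that all rankings $\pi,\tau$ satisfy*
$$|K_H(\pi,\tau)-K(\pi,\tau)|\le\varepsilon\big(K(\mathrm{id},\pi)+K(\mathrm{id},\tau)\big).$$

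**Proof.** By appending vertices that all rankings fix, we may assume that $n$ is a power of two. Let $q\ge4$ be a power of two, to be chosen.

Consider the pairs $(I,J)$ of dyadic intervals of equal length $s$, with $I$ to the left of $J$, that are not adjacent but have adjacent parents. Every pair $u<v$ with $v-u\ge2$ lies in exactly one product $I\times J$, and then $v-u>s$. Each interval occurs in at most three such pairs.

Put into $H$, with multiplier 1, all consecutive pairs and all of $I\times J$ when $s<q$. When $s\ge q$, divide $I$ and $J$ into cells of length $g=s/q$. Between each cell $I'\subseteq I$ and each cell $J'\subseteq J$, place the bipartite double cover of the graph of Lemma 2.1, with $\omega=q^{-6}$. Give each edge the multiplier $g/D$. In total there are $q^{O(1)}n\log n$ pairs.

For a function $M$ on $I'\times J'$, let $\nu(M)$ be its weighted sum over $H$ minus its sum over all pairs. By regularity, $\nu$ vanishes on functions of one coordinate. The expander mixing lemma [18] gives
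$$|\nu(\mathbf 1_{S\times S'})|\le\omega g\sqrt{|S||S'|}\qquad(S\subseteq I',\ S'\subseteq J').\tag{11}$$

For $u<v$, let $M_{\pi,\tau}(u,v)$ indicate that both $\pi$ and $\tau$ put $v$ before $u$. The indicator of a disagreement between $\pi$ and $\tau$ is $M_{\pi,\pi}+M_{\tau,\tau}-2M_{\pi,\tau}$. Put
$$d_x=\max\{|\pi(x)-x|,\ |\tau(x)-x|\}.$$
By (2), it suffices to show that the total error for $M=M_{\pi,\tau}$ is $O(\sum_xd_x/q)$, and then to take $q=\Theta(1/\varepsilon)$.

Fix $I'$ and $J'$. Let $S\subseteq I'$ and $S'\subseteq J'$ consist of the vertices with $d_x>g$. If $u\notin S$ and $v\notin S'$, then $M(u,v)=0$.

Call $u\in I'$ *ambiguous* if $\pi(u)$ or $\tau(u)$ lies in $J'$ or in one of the two adjacent intervals of length $g$. An ambiguous vertex has $d_u\ge s/2$, and it is ambiguous for at most six cells $J'$. If $u\in S$ is not ambiguous, then $M(u,v)$ has the same value $\alpha(u)$ for all $v\in J'\setminus S'$. Set $\alpha(u)=0$ for all other $u$, and also when $S'=J'$. Define ambiguous vertices of $J'$, and $\beta(v)$, symmetrically. Then
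$$M=\alpha+\beta+(M-\alpha-\beta)\mathbf 1_{S\times S'}+E,$$
where $0\le E\le1$ and $E$ is supported on the ambiguous rows and columns.

We have $\nu(\alpha+\beta)=0$, and $|\nu(E)|$ is at most $g$ times the number of ambiguous vertices. The functions $\alpha\mathbf 1_{S\times S'}$ and $\beta\mathbf 1_{S\times S'}$ are indicators of rectangles, so (11) applies to them.

Each row of $M\mathbf 1_{S\times S'}$ indicates the intersection of a $\pi$-prefix and a $\tau$-prefix of $S'$. Round these prefixes down and up to marked prefixes, with $r=q^2$. This places $M\mathbf 1_{S\times S'}$ between two functions whose sums differ by at most $2|S||S'|/r$. Each of the two is a sum of at most $(2r+2)^2$ indicators of rectangles inside $S\times S'$. By (11),
$$\big|\nu\big((M-\alpha-\beta)\mathbf 1_{S\times S'}\big)\big|=O\big(g(|S|+|S'|)/q^2\big).$$

Summing over the pairs of cells, the error on $I\times J$ is at most
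$$O(g/q)\cdot|\{x\in I\cup J:d_x>g\}|\ +\ 6g\cdot|\{x\in I\cup J:d_x\ge qg/2\}|.$$
As $g$ runs over the powers of two, a vertex $x$ contributes $O(d_x/q)$ to each of the two terms. □

**Theorem 6.1.** *For every election and $\varepsilon\in(0,1/2]$, one can deterministically find and query, in time $\varepsilon^{-O(1)}n\log n$, a set $H$ of pairs with multipliers such that*
$$|\operatorname{cost}_H(\pi)-\operatorname{cost}(\pi)|\le\varepsilon\operatorname{cost}(\pi)\quad\text{for every ranking }\pi .$$

**Proof.** Number the vertices by the ranking of Theorem 3.2, and apply Lemma 6.1 with accuracy $\varepsilon'=\varepsilon/(1+2C_0)$. Take the expectation over the voter $\tau$. By (1), the error is at most
$$\varepsilon'\big(K(\mathrm{id},\pi)+\operatorname{cost}(\mathrm{id})\big)\le\varepsilon'\big(\operatorname{cost}(\pi)+2C_0\,OPT\big)\le\varepsilon\operatorname{cost}(\pi).\qquad\square$$

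**Corollary 6.1.** *For every election and $\varepsilon\in(0,1/2]$, $\varepsilon^{-O(1)}n\log n$ deterministic queries suffice to select a $(1+\varepsilon)$-approximate ranking from any nonempty family of feasible rankings, if computation is unrestricted. The family may be revealed after the queries are made.*

**Proof.** Apply Theorem 6.1 with accuracy $\varepsilon/3$, and minimize $\operatorname{cost}_H$ over the family. □

## 7. Lower bounds.

The dependence on $n$ in Theorems 3.2 and 5.2 cannot be improved.

**Theorem 7.1.** *A deterministic algorithm with any finite approximation ratio for full rank aggregation makes at least $\log_2n!$ queries in the worst case.*

**Proof.** With a single voter, $OPT=0$, so the algorithm must return that voter's ranking. There are $n!$ possible rankings, and each query has two possible answers. □

The next theorem shows that the use of voters in Sections 4 to 6 is necessary.

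**Theorem 7.2.** *Let $N=\binom n2$. On weights that satisfy both the triangle inequality and the probability constraints, a deterministic algorithm that queries at most $m\le N$ pairs has approximation ratio at least $(3N-m)/(N+m)$.*

**Proof.** Answer $1/2$ to every query, and let $\pi$ be the output. For each unqueried pair with $\pi(u)<\pi(v)$, set $w(u,v)=1/4$ and $w(v,u)=3/4$.

The triangle inequality could fail only if $w(u,x)=w(x,v)=1/4$ and $w(u,v)=3/4$. The first two equalities imply $\pi(u)<\pi(x)<\pi(v)$, which rules out the third. So the instance is valid.

The ranking $\pi$ costs at least $(3N-m)/4$, and its reverse costs at most $(N+m)/4$. □

In particular, a deterministic algorithm that matches the factor 2 of [25] on this class must read at least a third of the pairs. On elections, Theorem 5.2 achieves the factor $1+\varepsilon$ with $O_\varepsilon(n\log n)$ pairs.
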